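# Adaptive Divide and Conquer Beyond Nested Models: The Price of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the communication cost of adaptation in the distributed white noise model. The result holds for every finite collection of solid, orthosymmetric, quadratically convex parameter classes and for every number of machines. The cost is an additive overhead, described by three conditions on a random energy profile. The lower bound allows shared randomness and unlimited interaction. A procedure with polylogarithmically many rounds attains it, and two rounds suffice when the machines are numerous. The overhead vanishes for nested smoothness classes. For anisotropic smoothness with an unknown direction it has three regimes in the number of machines, and it can exceed the cost of estimation by a polynomial factor.

## 1 Introduction

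Divide and conquer methods spread a large dataset over several machines and combine short local summaries. In nonparametric problems, the right summaries depend on hyperparameters such as smoothness, length scales, orientation and the set of relevant covariates. A single machine usually has too little data to choose these well, and even averaging the local marginal likelihoods can fail (Szabó and van Zanten, 2019). Tuning therefore has a communication cost of its own.

This cost has mainly been studied for unknown smoothness. With total sample size $n$ and known regularity $s$, each of $m$ machines needs about $d=n^{1/(1+2s)}$ bits to attain the minimax rate (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). Szabó and van Zanten (2022) showed that one-round adaptation at this cost is possible essentially only for $m\lesssim\sqrt d$. Cai and Wei (2022) showed that one-round adaptation over the Besov scale costs of order $m^2$ further bits per machine. Kal, Szabó, Guhaniyogi, Pillai and Pati (2025) introduced a separate tuning round, in which the machines report their energy at each resolution level. It uses $O(\log^2n)$ bits and works for $m\le n^{1/(1+2s_{\max})}$.

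These results rely on the candidate models being nested. That property is lost for a Gaussian process prior with unknown anisotropy or unknown active variables. Some non-nested problems are known to be expensive. Braverman et al. (2016) showed that the cost of estimating a sparse mean scales with the ambient dimension, and Acharya et al. (2022) found the interactive rate for block-sparse product distributions. For testing, Szabó, Vuursteen and van Zanten (2023) showed that linear summaries and local energy statistics are each optimal in part of the one-round problem. These works treat particular structures. They leave open which collections of models can be tuned cheaply, and what tuning costs for the others.

We answer this question for collections that are diagonal in a common basis. Suppose that class $\lambda$ has minimax risk of order $d_\lambda/n$. We define a number $b^*$ from the geometry of the collection and from $m$. Up to logarithmic factors in risk and communication, $d_\lambda+b^*$ bits per machine suffice on class $\lambda$, simultaneously for all $\lambda$. Conversely, every adaptive procedure spends $b^*$ bits even when the signal is zero. The main contributions are the following.

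- **A characterization for every number of machines.** Theorems 4.2 and 4.3 give the matching bounds. They show that three tools are enough for tuning: tests on a single machine, pooled coordinates, and weighted versions of the energy statistics of Kal et al.
- **Two rounds without nesting.** Theorem 4.1 gives an explicit two-round method with a constant-factor oracle inequality for any family of coordinate models. Corollary 4.4 shows that two rounds attain $b^*$ when $m$ is large.
- **A phase diagram for unknown anisotropy.** Corollary 5.2 computes the overhead for an unknown direction of roughness. Its regimes change at $m=\sqrt d$ and $m=d$, the limits of the earlier one-round and two-round methods.

Section 2 describes the model and Section 3 the non-adaptive benchmark. Section 4 contains the main results, Section 5 the examples and Section 6 a discussion. Proofs are in the Appendix.

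## 2 Distributed signal-in-white noise model

Let $n\ge2$ and $m\ge1$. In a fixed orthonormal basis, machine $k\in\{1,\dots,m\}$ observes
$$y_i^{(k)}=\theta_{0,i}+\sqrt{m/n}\,Z_i^{(k)},\qquad i\ge1,$$
where the $Z_i^{(k)}$ are independent standard normal and $\|\theta_0\|_2\le1$. Put
$$x=\sqrt n\,\theta_0,\qquad X^{(k)}=x+\sqrt m\,Z^{(k)},\qquad e=(x_i^2)_{i\ge1}.$$
We call $e$ the *energy profile*. We write $e_A$ for its restriction to a set $A$, and $e(A)=\sum_{i\in A}e_i$.

A *protocol* proceeds in rounds. Each message may depend on the sender's data, private randomness, a shared random variable $U$ independent of the data, and the messages of earlier rounds. Messages use prefix-free codes determined by $U$ and the earlier rounds. The protocol stops almost surely, and the estimator $\hat\theta$ is a function of $U$ and the transcript. The cost is
$$b(\theta_0)=m^{-1}E_{\theta_0}[\text{total number of bits sent by the machines}].$$
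Broadcasts by the central machine are not charged.

We consider $M$ parameter classes
$$\Theta_\lambda=\{\theta:(n\theta_i^2)_{i\ge1}\in\mathcal E_\lambda\},\qquad\lambda=1,\dots,M.$$
Each $\mathcal E_\lambda\subset\{e\ge0:\|e\|_1\le n\}$ is nonempty, closed and convex. It is also *solid*: if $0\le e'\le e\in\mathcal E_\lambda$, then $e'\in\mathcal E_\lambda$. No relation between the classes is assumed.

After normalization, this covers Besov balls $B^s_{2,\infty}$, Sobolev ellipsoids, hyperrectangles, and reproducing kernel Hilbert space balls of stationary kernels on a torus. It also covers the classes $\{e(S^c)\le d\}$ with $d\ge|S|$. Adapting to these for all dyadic $d$ and all $S$ in a family amounts to an oracle inequality for model selection.

Throughout, $L=1+\log(nmM)$. The results are of most interest when $L$ is polylogarithmic in $n$, as for a polynomial grid of finitely many hyperparameters. Outside Section 5, all constants are universal.

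## 3 Non-adaptive distributed method

For each $\lambda$, fix a number $d_\lambda\in[1,n]$ and a set $S_\lambda$ such that
$$|S_\lambda|\le d_\lambda,\qquad\sup_{e\in\mathcal E_\lambda}e(S_\lambda^c)\le d_\lambda.\tag{3.1}$$
Let $I=\bigcup_\lambda S_\lambda$, so that $|I|\le nM$.

If $\lambda$ is known, each machine sends its coordinates in $S_\lambda$ and the central machine averages them. This gives risk $O(d_\lambda/n)$ with $O(Ld_\lambda)$ bits per machine. For the smallest admissible $d_\lambda$, this is the centralized minimax risk up to a constant factor and an additive $O(1/n)$ (Donoho, Liu and MacGibbon, 1990). For Besov and Sobolev balls, the cost matches the one-round lower bounds cited above up to logarithmic factors. We ask how many further bits are needed when $\lambda$ is unknown.

## 4 Adaptive distributed methods

### 4.1 Two rounds of communication

In this subsection, $(S_\lambda,d_\lambda)$ are any $M$ pairs with $d_\lambda\ge\max(1,|S_\lambda|)$. Define
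$$r(\theta_0)=\min_\lambda\{d_\lambda+e(S_\lambda^c)\},\qquad\delta_i=\min\{d_\lambda:i\in S_\lambda\},\qquad H=\sum_{i\in I}\frac1{\delta_i}.$$
We replace any pair with $d_\lambda>n$ by $(\emptyset,1)$. This at most doubles $r$ and does not increase $H$.

The first round observes each coordinate with a random precision. The idea comes from threshold sampling (Duffield, Lund and Thorup, 2005) and precision sampling (Andoni, Krauthgamer and Onak, 2011). Let $U_i$ be shared independent uniform variables on $[0,1]$, and let $c_1,c_2$ be large constants. Put
$$\rho_i=\frac{\delta_i}{c_1L},\qquad t_i=\max(4,\rho_iU_i),\qquad m_i=\min\{m,\lceil c_2mL/t_i\rceil\}.$$
Let $\hat X_i$ be the average of $X_i^{(1)},\dots,X_i^{(m_i)}$. These machines send their values, with one exception. If $t_i\ge c_2mL$, then $m_i=1$, and machine 1 sends $(i,\hat X_i)$ only when $\hat X_i^2\ge t_i$. The central machine computes
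$$T_i=\max(\hat X_i^2,\rho_i)\,\mathbf 1\{\hat X_i^2\ge t_i\},\qquad\hat\lambda\in\arg\min_\lambda\{34d_\lambda-T(S_\lambda)\}.$$
This is a sampled version of a penalized criterion of Birgé and Massart (2001).

In the second round, all machines send their coordinates in $S_{\hat\lambda}$. Let $\tilde\theta$ be the average of the $y^{(k)}$ on this set and zero elsewhere. Let $\hat\theta$ be its projection onto the unit ball.

**Theorem 4.1.** *For every $m$ and every $\|\theta_0\|_2\le1$,*
$$E_{\theta_0}\|\hat\theta-\theta_0\|_2^2\le C\,\frac{r(\theta_0)+\log M}{n},\qquad b(\theta_0)\le C\{L^4H+L(r(\theta_0)+\log M)\}.$$

For the wavelet truncations of Kal et al., both $M$ and $H$ are $O(\log n)$. Shared randomness therefore removes their upper bound on $m$.

### 4.2 The price of adaptation

For a positive semidefinite matrix $\Gamma$, let $\|\Gamma\|_{(b)}$ be the sum of its $b$ largest eigenvalues.

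**Definition.** Let $b\ge1$ be an integer. A random profile $e\in\mathbb R_+^I$ is *$b$-hidden* if
$$\text{(H1)}\ \ \|e\|_2\le m\ \text{ a.s.},\qquad\text{(H2)}\ \ \max_iEe_i\le1/b,\qquad\text{(H3)}\ \ \|Eee^\top\|_{(b)}\le m.$$
For $K\ge1$, let $b^*(K)$ be the largest $b$ such that, for some $d\ge1$, there is a $b$-hidden profile with values in
$$\mathcal P(d,K)=\Big\{e\in\bigcup_{\lambda:\,d_\lambda\le d}\mathcal E_\lambda:\ \operatorname{supp}e\subset I,\ \|e\|_1=Kd\Big\}.$$
Put $b^*(K)=0$ if there is none.

By (H2), $b^*(K)\le|I|$. By solidity, $b^*$ is nonincreasing in $K$.

Each condition defeats one way of finding the signal. Under (H1), no machine can detect it alone. Under (H2), any $b$ pooled coordinates contain at most one unit of energy on average. Under (H3), any $b$ energy statistics with orthonormal weights, averaged over all machines, have a bounded total signal-to-noise ratio. The next theorem shows that the three conditions together defeat every protocol.

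**Theorem 4.2 (lower bound).** *Let $K\ge1$. Suppose that a protocol, with any number of rounds, satisfies*
$$\sup_{\theta_0\in\Theta_\lambda}E_{\theta_0}\|\hat\theta-\theta_0\|_2^2\le Kd_\lambda/n\qquad\text{for all }\lambda.$$
*Then $b(0)\ge b^*(CLK)$.*

The zero signal belongs to every class, so this cost is incurred even on the simplest one.

**Theorem 4.3 (upper bound).** *For every $K\ge1$ there is a protocol with $O(L^2)$ rounds such that, for all $\lambda$ and all $\theta_0\in\Theta_\lambda$,*
$$E_{\theta_0}\|\hat\theta-\theta_0\|_2^2\le CL^5Kd_\lambda/n,\qquad b(\theta_0)\le CL^6\{Kd_\lambda+b^*(K)\}.$$

Thus $K\mapsto b^*(K)$ gives the trade-off between risk inflation and communication overhead, up to powers of $L$ in each.

**Corollary 4.4.** *If $m\ge2K\max_\lambda d_\lambda$, a two-round protocol has risk at most $C(Kd_\lambda+\log M)/n$ and cost at most $CL^5\{Kd_\lambda+b^*(K)\}$ on every $\Theta_\lambda$.*

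### 4.3 A procedure for every number of machines

We describe the protocol of Theorem 4.3. We may assume $K\le n$, since otherwise $\hat\theta=0$ suffices. Put $b=b^*(K)+1$.

The *levels* are the numbers $d=1,2,4,\dots$ up to the first that is at least $\max_\lambda d_\lambda$. Let $d(\lambda)$ be the smallest level with $d(\lambda)\ge d_\lambda$. Put $\Lambda_d=\{\lambda:d_\lambda\le d\}$ and $\eta_d=C_0L^5Kd$ for a large constant $C_0$.

There is no $b$-hidden profile in $\mathcal P(d,K)$. At each level, Lemma C.1 turns this fact into a small set $A_d$ and weight vectors $g_\lambda$ and $h_\lambda\ge0$ such that
$$e(W)\le Kd+\langle g_\lambda+h_\lambda,e_W\rangle\qquad(\lambda\in\Lambda_d,\ e\in\mathcal E_\lambda,\ W\subset I\setminus A_d).\tag{4.1}$$
One machine can estimate all the $\langle h_\lambda,e_W\rangle$. All the $\langle g_\lambda,e_W\rangle$ can be estimated from an average of $2b$ numbers per machine.

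A machine can turn its observation into $N$ independent copies with $N$ times the variance, by adding Gaussian vectors that sum to zero. Each machine first makes two copies and reserves one for Step 4. It splits the other into $O(L^2)$ copies, each of variance $\sigma^2=O(mL^2)$ on the scale of $X$. Every estimation step uses a new copy.

**Algorithm 1.**

1. *Screening.* Machine 1 announces $A_*=\{i\in I:|X_i|>c_3\sigma\sqrt L\}$, where $c_3$ is a large constant.
2. *Elimination, in parallel for all levels $d$.* Set $W=I\setminus(A_*\cup A_d)$. For $\tau=n,n/2,\dots$, as long as $\tau\ge16\eta_d$, run the following loop first with $f=h$ and then with $f=g$. Start from $\Lambda=\Lambda_d$, and repeat $1+\lfloor\log_2M\rfloor$ times or until $\Lambda$ is empty.
   - Delete from $W$ every $i$ at which the average of the positive parts $f_\lambda^+(i)$ over $\lambda\in\Lambda$ exceeds $1/32$.
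   - Estimate $\langle f_\lambda,e_W\rangle$ for each $\lambda\in\Lambda$. Drop $\lambda$ if its estimate is at most $\tau/8$.

   Let $R_d$ be the set of all coordinates deleted at level $d$.
3. *Choice of levels.* Put $R_d'=R_d\setminus\bigcup_{d'<d}(R_{d'}\cup A_{d'})$. Estimate $e(R_d')$ by the energy statistic averaged over all machines. Keep level $d$ if the estimate exceeds $17\eta_d$. Define
$$G_d=A_*\cup\bigcup_{d'\le d}A_{d'}\cup\bigcup_{d'\le d,\ d'\text{ kept}}R'_{d'}.$$
4. *Estimation.* On the reserved copies, apply the method of Section 4.1 to the pairs $(S_\lambda\cap G_{d(\lambda)},\,Kd(\lambda))$.

When $f=h$, the deleted set is enlarged to one with a short description. Section B.3 specifies this set and the estimates. Step 2 is a halving argument in the spirit of Littlestone (1988). Step 3 is a Lepskii-type energy rule like that of Kal et al., applied to sets found from the data.

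### 4.4 Bayesian adaptation

Following Kal et al., put independent $N(0,1)$ priors on the selected coordinates and aggregate by consensus Monte Carlo. The resulting posterior $\widetilde\Pi$ has mean $n\tilde\theta/(n+1)$ and variance $1/(n+1)$ in each selected coordinate. Hence
$$n\int\|\theta-\theta_0\|_2^2\,d\widetilde\Pi\lesssim n\|\tilde\theta-\theta_0\|_2^2+d_{\hat\lambda}.$$
By (B.2) below and Markov's inequality, $\widetilde\Pi$ contracts at the rate in Theorem 4.1. Applied in Step 4, with $n/2$ in place of $n$, the same construction contracts at the rate in Theorem 4.3.

## 5 Examples

The following bounds often determine $b^*$.

**Proposition 5.1.** *Suppose that $d_\lambda=d$ for all $\lambda$, and let $K\ge2$.*

*(a) We have $b^*(K)\le M\min(1,m/d)$. If $m<\sqrt d$, then $b^*(K)=0$.*

*(b) Let $\ell\ge1$. Suppose that $I$ contains $J$ disjoint sets of size at least $d/\ell$, and that on each of them the constant profile of total energy $Kd$ belongs to some $\mathcal E_\lambda$. If $m\ge K\sqrt{\ell d}$, then*
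$$b^*(K)\ge\big\lfloor J\min(1,m/d)/(K^2\ell)\big\rfloor.$$

Consider functions on the $p$-dimensional torus, $p\ge2$, with the real Fourier basis indexed by $\omega\in\mathbb Z^p$. Fix $0<s<t$. For a unit vector $u$, let
$$\Theta_u=\Big\{\theta:\sum_\omega\theta_\omega^2\big(1+|\langle\omega,u\rangle|^{2s}+\|\omega-\langle\omega,u\rangle u\|^{2t}\big)\le1\Big\}.$$
These functions have smoothness $s$ along $u$ and smoothness $t$ across it. The minimax risk is of order $d/n$, where $d$ solves $d=(n/d)^{1/(2s)+(p-1)/(2t)}$. Put
$$\gamma=\frac{(p-1)(t-s)}{t+(p-1)s}.$$

**Corollary 5.2.** *Let $m=\lceil d^\beta\rceil$ for a fixed $\beta>0$, and put $\kappa=\gamma-1+\min(\beta,1)$. Consider protocols whose risk is within a polylogarithmic factor of $d/n$, uniformly over $\bigcup_u\Theta_u$. The following hold as $n\to\infty$, up to polylogarithmic factors.*

- *If $\beta\le1/2$, then $d$ bits per machine suffice.*
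- *If $\beta>1/2$, then $d+d^\kappa$ bits per machine suffice. If also $\kappa>0$, then $d^\kappa$ bits are necessary, whatever the number of rounds.*

An unknown direction can therefore be learned within the non-adaptive budget if and only if $\beta\le1/2$ or $\gamma+\min(\beta,1)\le2$. This always holds in two dimensions. In three dimensions with $m\ge d$, it fails exactly when $t>4s$.

The overhead depends on more than $m$, $d$ and $|I|$. Let $I=\mathbb F_q^p$ and $d=q$, and take one class for each affine line, consisting of all profiles supported on it. Fix $K\ge2$ and let $n\ge Kq$. The profile equal to $K$ on a uniformly random line has $Ee_i=Kq/|I|$. Its second moment matrix has one eigenvalue $K^2q^2/|I|$, and the others are at most $K^2q/|I|$. Hence $b^*(K)=\lfloor|I|/(Kd)\rfloor$ once $m\ge2K^2\sqrt d$. If only one parallel family of lines is kept, $d$ and $I$ are unchanged. Yet for $m\le d$, Proposition 5.1(a) lowers the overhead to at most $|I|m/d^2$.

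## 6 Conclusion

For classes that are diagonal in a common basis, the cost of tuning is governed by how much energy can be hidden from one machine, from pooled coordinates and from pooled energy statistics. This explains why a short tuning round works for unknown smoothness. It also identifies the collections for which no amount of interaction makes tuning cheap.

Several questions remain. The logarithmic factors have not been optimized, and the bounds can be far apart for exponentially large collections. The upper bounds use shared randomness, and we make no claim about the time needed to compute the weights in Algorithm 1. We do not know whether two rounds attain $b^*$ for every $m$. Random design regression and covariance families without a common eigenbasis also need further work.

# Appendix

## A Notations

We write $\lesssim$ for inequality up to a constant, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $d_H$. Squares of vectors are taken coordinatewise.

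An event is *likely* if it fails with probability at most $\exp(-AL)$, for a sufficiently large fixed $A$. In our protocols, the cost and the loss $n\|\hat\theta-\theta_0\|_2^2$ are always at most $\exp(O(L))$. Complements of likely events therefore contribute $O(1)$ to their expectations.

Transmitted real numbers are clipped at $\pm\exp(CL)$ and rounded to precision $\exp(-CL)$, so each takes $O(L)$ bits. It is likely that no clipping occurs. The rounding errors are negligible in the error bounds below, and we omit them from the notation.

Besides the minimax theorem for continuous bi-affine functions on compact convex sets, we use two standard results.

- **Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.2). If the $\xi_j$ are independent and centred, with sub-exponential norms at most $\nu$, then $P(|\sum_jc_j\xi_j|>C\nu\|c\|_2v)\le2\exp(-v)$ for $v\ge1$.
- **Talagrand's inequality** (Talagrand, 1996). For any law $P$ on $\mathbb R^I$, there is a coupling of $Y\sim P$ with a standard normal $Y'$ such that $E\|Y-Y'\|_2^2\le2\,\mathrm{KL}(P\,\|\,N(0,\mathrm{Id}))$.

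## B Proofs

### B.1 Proof of Theorem 4.1

Let $\bar X=x+z$ be the average over all machines, so that $z$ is standard normal. Put $w_i=\bar X_i^2$. The difference $\hat X_i-\bar X_i$ is zero if $m_i=m$. Otherwise, given $U$, it is centred normal with variance at most $t_i/(c_2L)$. So it is likely that $|\hat X_i-\bar X_i|\le\sqrt{t_i}/2$ for all $i\in I$.

The function $F_i(v)=\max(v,\rho_i)\mathbf 1\{v\ge t_i\}$ is nondecreasing. On the event above, $\hat X_i^2\ge t_i$ implies $\hat X_i^2\le4w_i$, and $w_i/4\ge t_i$ implies $\hat X_i^2\ge w_i/4$. Thus
$$F_i(w_i/4)\le T_i\le F_i(4w_i).$$

For fixed $v$, the mean of $F_i(v)$ over $U_i$ is $v\mathbf 1\{v\ge4\}$. The variable $F_i(v)$ is deterministic if $v\ge\rho_i$, and it lies in $[0,\rho_i]$ otherwise. By the Chernoff bound, a sum of independent variables in $[0,\rho]$ with mean $\mu$ lies in $[\mu/2-\rho u,\,2\mu+\rho u]$ with probability at least $1-2\exp(-u)$. Apply this conditionally on the data, with $u=c_1L$ and $\rho=d_\lambda/u$. It is then likely that, for all sets $A=S_\lambda\setminus S_{\lambda'}$,
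$$w(A)/8-3d_\lambda\le T(A)\le8w(A)+d_\lambda.\tag{B.1}$$

Let $(S,d)$ attain $r=r(\theta_0)$, and let $(\hat S,\hat d)$ be the selected pair. Put $V=\max_\lambda(\|z_{S_\lambda}\|_2^2-2d_\lambda)_+$. Since $E\exp(\chi_j^2/4)=2^{j/2}$, we have $P(V>v)\le M\exp(-v/4)$. Hence $EV\lesssim1+\log M$.

The selection rule gives $34\hat d+T(S\setminus\hat S)\le34d+T(\hat S\setminus S)$. Also $w(\hat S\setminus S)\le2e(S^c)+4\hat d+2V$. Combining these with (B.1),
$$\hat d+w(S\setminus\hat S)/8\le37d+16e(S^c)+16V.$$
Moreover,
$$n\|\tilde\theta-\theta_0\|_2^2\le\|z_{\hat S}\|_2^2+e(S^c)+2w(S\setminus\hat S)+2\|z_S\|_2^2.$$
It is therefore likely that
$$n\|\tilde\theta-\theta_0\|_2^2+\hat d\lesssim r+V.\tag{B.2}$$
This proves the risk bound, and bounds the cost of the second round by $CL(r+\log M)$.

In the first round, a coordinate with $t_i<c_2mL$ is sent by a fraction at most $\min\{1,2c_2L/(\rho_iU_i)\}$ of the machines. The expectation of this bound is $O(L^2/\rho_i)=O(L^3/\delta_i)$. These coordinates cost $O(L^4H)$ bits. It is likely that every other reported coordinate has $e_i\ge1$, and there are at most $r$ such coordinates. They cost $O(Lr)$ bits. ∎

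### B.2 Proof of Theorem 4.2

Let $\varepsilon=c_0/L$ for a small constant $c_0$, and put $K'=32K/\varepsilon$. Let $e$ be a $b$-hidden profile with values in $\mathcal P(d,K')$. Suppose, for a contradiction, that $b(0)\le b$.

Set $x_i=\pm\sqrt{\varepsilon e_i}$ with independent uniform signs. Then $\|x\|_2^2=32Kd$, and $x/\sqrt n$ lies in a class with $d_\lambda\le d$. Let $P_x$ be the law of $U$ and the transcript. By Markov's inequality, the event $\{n\|\hat\theta\|_2^2\ge8Kd\}$ has probability at most $1/8$ under $P_0$ and at least $7/8$ under $P_x$. So $d_H(P_x,P_0)\ge3/4$ for every such $x$. We show that $E\,d_H^2(P_x,P_0)$ is small.

*Step 1: reduction to one machine.* Fix the value of $U$ until the end of the proof, and let $\mathsf T$ be the transcript. Let $P_x^k$ be its law when machine $k$ has signal $x$ and the others have signal zero. By Lemma C.2,
$$d_H^2(P_x,P_0)\le4\sum_kd_H^2(P_x^k,P_0).\tag{B.3}$$
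Work under the zero signal, and put $Y=Z_I^{(k)}$. Then
$$\frac{dP_x^k}{dP_0}=E[\varphi_x(Y)\mid\mathsf T],\qquad\varphi_x(y)=\exp\Big(\frac{\langle x,y\rangle}{\sqrt m}-\frac{\|x\|_2^2}{2m}\Big).$$

Apply Talagrand's inequality to the law of $Y$ given $\mathsf T$. This yields a standard normal $Y'$, independent of $\mathsf T$, with $E\|Y-Y'\|_2^2\le2\iota_k$. Here $\iota_k$ is the mutual information between $Y$ and $\mathsf T$. The coupling does not depend on $x$. The machines have independent data and the transcript is prefix-free, so
$$\sum_k\iota_k\le\text{entropy of }\mathsf T\le E_0[\text{length of }\mathsf T].\tag{B.4}$$
Since $E[\varphi_x(Y')\mid\mathsf T]=1$, the triangle inequality in conditional $L_2$ gives
$$d_H^2(P_x^k,P_0)\le E\big(\sqrt{\varphi_x(Y)}-\sqrt{\varphi_x(Y')}\big)^2.\tag{B.5}$$

*Step 2: averaging over the signs.* Put $\mu=\varepsilon e/m$ and $\Gamma=E\mu\mu^\top$. Conditions (H1)–(H3) become
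$$\|\mu\|_2\le\varepsilon,\qquad E\mu_i\le\frac{\varepsilon}{mb},\qquad\|\Gamma\|_{(b)}\le\frac{\varepsilon^2}m.$$
The average of $\varphi_x(y)$ over the signs is $G(y)=\prod_i\exp(-\mu_i/2)\cosh(\sqrt{\mu_i}\,y_i)$. Since $\sqrt{\varphi_x(y)\varphi_x(y')}=\varphi_x((y+y')/2)$, the average of the square in (B.5) is
$$\Delta(y,y')=G(y)+G(y')-2G\big((y+y')/2\big).$$
Write $Q=\sum_i\mu_i(y_i-y_i')^2$. The Hessian of $\log G$ is at most $\operatorname{diag}(\mu)$, so $G((y+y')/2)\ge\sqrt{G(y)G(y')}\exp(-Q/8)$. Hence
$$\Delta(y,y')\le\big(\sqrt{G(y)}-\sqrt{G(y')}\big)^2+\tfrac14\sqrt{G(y)G(y')}\,Q.\tag{B.6}$$

Call $y$ *typical* if $\|y\|_\infty\le\varepsilon^{-1/2}$ and $|\langle\mu,y^2-1\rangle|\le1$. Write
$$\log G(y)=\tfrac12\langle\mu,y^2-1\rangle+\psi(y).$$
We have $|\log\cosh v-v^2/2|\le v^4/12$ and $|\tanh v-v|\le|v|^3/3$. On the cube $\|y\|_\infty\le\varepsilon^{-1/2}$, these give $|\psi|\le1/12$ and $|\partial_i\psi|\le\mu_i^2\varepsilon^{-3/2}$. By Cauchy–Schwarz, any two points of the cube satisfy
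$$|\psi(y)-\psi(y')|^2\le\varepsilon^{-3}\Big(\sum_i\mu_i^3\Big)Q\le Q.$$
At typical points $|\log G|\le1$. For typical $y$ and $y'$, (B.6) therefore gives
$$\Delta(y,y')\lesssim\langle\mu,y^2-y'^2\rangle^2+Q.\tag{B.7}$$

Both $Y$ and $Y'$ are marginally standard normal. For each $\mu$, the Gaussian tail bound and Bernstein's inequality show that they are both typical except with probability $O(|I|\exp(-c/\varepsilon))$. Also $\Delta\le G(Y)+G(Y')$ and $EG(Y)^2=\prod_i\cosh\mu_i\le2$. By Cauchy–Schwarz, the atypical event contributes $O(\sqrt{|I|}\exp(-c/(2\varepsilon)))$ to $E\Delta$.

*Step 3: averaging over the profile.* In (B.7), enlarge the typical event to the event that $Y$ and $Y'$ lie in the cube. This event does not depend on $\mu$. Averaging over $\mu$ then gives at most a constant times
$$(Y^2-Y'^2)^\top\Gamma(Y^2-Y'^2)+\frac{\varepsilon}{mb}\|Y-Y'\|_2^2.$$
Split $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ carries the $b$ largest eigenvalues. Then $\operatorname{tr}\Gamma_1\le\varepsilon^2/m$ and $\|\Gamma_2\|_{\rm op}\le\varepsilon^2/(mb)$.

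The vectors $Y^2-1$ and $Y'^2-1$ are centred with covariance $2\,\mathrm{Id}$. So the $\Gamma_1$ term has expectation at most $8\varepsilon^2/m$. On the cube, $\|Y^2-Y'^2\|_2^2\le4\|Y-Y'\|_2^2/\varepsilon$, which controls the $\Gamma_2$ term. Consequently,
$$E\,d_H^2(P_x^k,P_0)\lesssim\frac{\varepsilon^2}m+\frac{\varepsilon\iota_k}{mb}+\sqrt{|I|}\exp\Big(-\frac c{2\varepsilon}\Big).$$

Sum over $k$, use (B.3) and (B.4), and integrate over $U$. As $b(0)\le b$,
$$E\,d_H^2(P_x,P_0)\lesssim\varepsilon+m\sqrt{|I|}\exp(-cL/(2c_0)).$$
Since $m\sqrt{|I|}\le\exp(L)$, a small enough $c_0$ makes the left side less than $1/2$. This contradicts $d_H\ge3/4$. Thus $b(0)\ge b^*(K')$. ∎

### B.3 Proof of Theorem 4.3

Let $\theta_0\in\Theta_{\lambda_*}$ and $d_*=d(\lambda_*)\le2d_{\lambda_*}$. At level $d$, write $a=Kd$.

*Step 1: the estimates.* It is likely that $e_i\ge1$ on $A_*$ and $e_i\lesssim mL^3$ on $I\setminus A_*$. By (3.1), we then have $|A_*|\le2d_*$.

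For a new copy, put $q_i^{(k)}=(X_i^{(k)})^2-\sigma^2$. For $i\in I\setminus A_*$, the variables $q_i^{(k)}-e_i$ are independent and centred, with sub-exponential norms $O(mL^3)$. For weights $c_{ki}$ on these coordinates that are determined by the past, it is likely that
$$\Big|\sum_{k,i}c_{ki}(q_i^{(k)}-e_i)\Big|\lesssim mL^4\|c\|_2.\tag{B.8}$$
We apply this, with a union bound, to three kinds of estimate.

(i) Machine 1 estimates $\langle h_\lambda,e_W\rangle$ by $\langle h_\lambda,q_W^{(1)}\rangle$. Here $\|c\|_2\le3a/m$.

(ii) Let $B=\sum_j\beta_jv_jv_j^\top$ be the spectral decomposition of the matrix in Lemma C.1, with $\beta_j\in[1/m,1]$. The first $n_j=\lceil m\beta_j\rceil$ machines send $\langle v_j,q_W^{(k)}\rangle$. This takes at most $2mb$ numbers in total. Since $g_\lambda$ lies in the range of $B$, the statistic
$$\sum_j\frac{\langle g_\lambda,v_j\rangle}{n_j}\sum_{k\le n_j}\langle v_j,q_W^{(k)}\rangle$$
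is unbiased for $\langle g_\lambda,e_W\rangle$. By orthonormality and the form of $g_\lambda$, its weights satisfy
$$\|c\|_2^2\le\sum_j\frac{\langle g_\lambda,v_j\rangle^2}{n_j}\le\frac{4a^2}{m^2}.$$

(iii) The estimate of $e(R_d')$ is $m^{-1}\sum_kq^{(k)}(R_d')$. Here $\|c\|_2^2=|R_d'|/m$, which is $O(L^2a^2/m^2)$ by (B.9) below.

For large $C_0$, it is therefore likely that all estimates at each level $d$ have error at most $\eta_d$. We work on this event.

*Step 2: the deleted sets.* When $f=g$, the set $\Lambda$ is determined by the transcript. The average of the $g_\lambda^+$ has Euclidean norm at most $2a/\sqrt m$. So each iteration deletes $O(a^2/m)$ coordinates.

When $f=h$, only machine 1 knows $\Lambda$. It announces $O(KmL)$ indices from $\Lambda$, with repetitions allowed. They are chosen so that the average $\tilde h$ of the corresponding $h_\lambda$ exceeds $1/64$ wherever the average over $\Lambda$ exceeds $1/32$. Such a list exists: as $0\le h_\lambda\le3Km$, independent uniform indices work with positive probability by the Chernoff bound.

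The deleted set is then $\{i:\tilde h(i)>1/64\}$, which has $O(a^2/m^2)$ elements. The announcement costs $O(KL^2)$ bits per machine on average.

Each level has $O(L^2)$ iterations, so
$$|R_d|\lesssim L^2a^2/m.\tag{B.9}$$
There are $O(L)$ levels. Steps 1–3 of Algorithm 1 thus take $O(L^2)$ rounds and cost $O(Ld_*+L^4b+L^5K)$.

*Step 3: the remaining energy.* Consider level $d_*$. We claim that if $e(W)\le\tau$ before the two loops for $\tau$, then $e(W)\le\tau/2$ after them.

After each deletion, the average of $\langle f_\lambda^+,e_W\rangle$ over $\Lambda$ is at most $\tau/32$. Every surviving $\lambda$ satisfies
$$\langle f_\lambda^+,e_W\rangle\ge\langle f_\lambda,e_W\rangle>\tau/8-\eta_{d_*}\ge\tau/16.$$
So at most half of $\Lambda$ survives, and each loop ends with $\Lambda$ empty. In particular, $\lambda_*$ is dropped in each loop. At that moment $\langle f_{\lambda_*},e_W\rangle\le3\tau/16$.

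For $f=h$, this inequality persists as $W$ shrinks, because $h_{\lambda_*}\ge0$. When $\lambda_*$ is dropped in the loop for $g$, (4.1) therefore gives $e(W)\le Kd_*+3\tau/8\le\tau/2$. This proves the claim. Initially $e(W)\le n$, so the final working set $W_*$ of this level satisfies
$$e(W_*)\le16\eta_{d_*}.$$

*Step 4: conclusion.* For $d>d_*$ we have $R_d'\subset W_*$, so level $d$ is not kept. Every level that is not kept has $e(R_d')\le18\eta_d$.

Take $i\in I\setminus G_{d_*}$. Either $i\in W_*$ or $i\in R_{d_*}$. In the second case, let $d\le d_*$ be the first level with $i\in R_d$. Then $i\in R_d'$, and level $d$ was not kept. Summing a geometric series gives
$$e(I\setminus G_{d_*})\lesssim\eta_{d_*}.$$

The pairs used in the last step of Algorithm 1 thus have $r(\theta_0)\lesssim L^5Kd_*$ and
$$H\le|A_*|+\sum_d\frac{|A_d|}{Kd}+\sum_{d\le d_*}\frac{|R_d|}{Kd}\lesssim Lb+L^2Kd_*.$$
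They are independent of the reserved copies. Theorem 4.1, applied conditionally with $n/2$ in place of $n$, gives risk $O(L^5Kd_*/n)$ and a further cost of $O(L^5b+L^6Kd_*)$. ∎

### B.4 Proof of Corollary 4.4

Every level has $Kd\le m$. By the last assertion of Lemma C.1, $e(I\setminus A_d)\le Kd$ for all $\lambda\in\Lambda_d$ and $e\in\mathcal E_\lambda$. Apply Theorem 4.1 to the fixed pairs $(S_\lambda\cap A_{d(\lambda)},Kd(\lambda))$. They satisfy $r(\theta_0)\lesssim Kd_\lambda$ on $\Theta_\lambda$, and $H\lesssim L(b^*(K)+1)$. ∎

### B.5 Proofs of Proposition 5.1 and Corollary 5.2

Scaling a hidden profile down keeps it hidden. So in Proposition 5.1 it suffices to consider total energy $Kd$.

For (a), each such profile has $e(S_\lambda)\ge d$ for some $\lambda$. Let $P$ be the orthogonal projection onto the span of the $M$ indicators $\mathbf 1_{S_\lambda}$. Then $\|e\|_2^2\ge\|Pe\|_2^2\ge d$, so (H1) fails if $m<\sqrt d$. Condition (H2) gives $b\le|I|/(Kd)\le M$. Since $P$ has rank at most $M$, condition (H3) gives $m\ge(b/M)E\|Pe\|_2^2\ge bd/M$.

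For (b), choose one of the $J$ constant profiles uniformly. Then $\|e\|_2^2\le K^2\ell d$ and $Ee_i\le K\ell/J$. The supports are disjoint, so the eigenvalues of $Eee^\top$ are at most $K^2\ell d/J$. These bounds give (H1)–(H3) for the stated value of $b$.

For the corollary, put $N_1=(n/d)^{1/(2s)}$ and $N_2=(n/d)^{1/(2t)}$. Every signal in $\Theta_u$ has energy at most $d$ outside the tube
$$\{\omega:|\langle\omega,u\rangle|\le N_1,\ \|\omega-\langle\omega,u\rangle u\|\le N_2\},$$
which contains $O(d)$ lattice points.

A net of directions with mesh a small multiple of $N_2/N_1$ has $O((N_1/N_2)^{p-1})=O(d^\gamma)$ elements. Every tube lies in the doubled tube $S_j$ of some net point. Thus $\bigcup_u\Theta_u$ is covered by $O(d^\gamma)$ classes $\{e(S_j^c)\le d\}$, with common value $d_\lambda=Cd$. Theorem 4.3 with $K=2$ and Proposition 5.1(a) give the upper bounds.

For the lower bound, take $J\asymp d^\gamma$ directions separated by a large multiple of $N_2/N_1$. Use their classes $\Theta_u$, their tubes and $d_\lambda=Cd$. Let $K'$ be the polylogarithmic argument of $b^*$ in Theorem 4.2. Shrink each tube by a factor $\alpha$ equal to a small multiple of $K'^{-1/(2s)}$, and keep only the part with $\langle\omega,u\rangle\ge\alpha N_1/2$.

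These parts are disjoint. Since $\alpha N_2\to\infty$, each contains at least a constant times $\alpha^pd$ lattice points. The ellipsoid weights on them are at most $1+2\alpha^{2s}n/d$. So for large $n$ each carries an admissible constant profile of energy $K'Cd$. Proposition 5.1(b) applies with polylogarithmic $\ell$ when $\beta>1/2$, and Theorem 4.2 completes the proof. ∎

## C Technical lemmas

Convex duality in the squared coefficients is classical in minimax testing (Ingster and Suslina, 2003). The first lemma uses it to find one set of measurements that serves all classes at a given level.

**Lemma C.1.** *Let $b>b^*(K)$ be an integer, let $d\ge1$ and put $a=Kd$. There are a set $A_d\subset I$ with $|A_d|\le2ab$, and a symmetric matrix $B$ with eigenvalues in $\{0\}\cup[1/m,1]$ and $\operatorname{tr}B\le b$, with the following property. For each $\lambda\in\Lambda_d$, inequality (4.1) holds for some vectors*
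$$g_\lambda=\frac{2a}{\sqrt m}B^{1/2}u_\lambda,\quad\|u_\lambda\|_2\le1,\qquad 0\le h_\lambda\le3Km,\quad\|h_\lambda\|_2\le\frac{3a}m.$$
*If $m\ge a$, one can take $g_\lambda=h_\lambda=0$.*

*Proof.* If $d>m^2$, take $A_d=\emptyset$, $B=0$ and $h_\lambda=\mathbf 1_{S_\lambda}$. Then (4.1) follows from (3.1), and $\|h_\lambda\|_2\le\sqrt d\le a/m$. Assume from now on that $d\le m^2$.

Let $\mathcal P=\{e\in\mathcal P(d,K):\|e\|_2\le m\}$, a compact set. Consider the pairs $(w,B)$ with
$$w\ge0,\quad\|w\|_1\le b,\qquad0\preceq B\preceq\mathrm{Id},\quad\operatorname{tr}B\le b.$$
Every distribution on $\mathcal P$ violates (H2) or (H3). Hence it satisfies
$$\max_{w,B}E\big[\langle w,e\rangle+e^\top Be/m\big]=b\max_iEe_i+\|Eee^\top\|_{(b)}/m>1.$$
By the minimax theorem, a single pair satisfies
$$\langle w,e\rangle+e^\top Be/m\ge1\qquad\text{for all }e\in\mathcal P.\tag{C.1}$$
If $\mathcal P$ is empty, take $w=0$ and $B=0$. Put $A_d=\{i:w_i>1/(2a)\}$, so that $|A_d|\le2ab$.

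Let $e\in\mathcal E_\lambda$ be supported in $I\setminus A_d$, with $\|e\|_1>a$. The profile $e'=ae/\|e\|_1$ lies in $\mathcal P(d,K)$ and has $\langle w,e'\rangle\le1/2$. By (C.1), either $\|e'\|_2>m$ or $e'^\top Be'\ge m/2$. So every $e\in\mathcal E_\lambda$ supported in $I\setminus A_d$ satisfies
$$\|e\|_1\le a+\frac am\|e\|_2+\frac{2a}{\sqrt m}\|B^{1/2}e\|_2.$$
These profiles form a compact convex set, on which $\|e\|_1$ is linear. Write each Euclidean norm as a maximum over the unit ball and apply the minimax theorem again. This gives $u_\lambda,v_\lambda$ in the unit ball such that, on the whole set,
$$\|e\|_1\le a+\Big\langle\frac amv_\lambda+\frac{2a}{\sqrt m}B^{1/2}u_\lambda,\ e\Big\rangle.$$

Remove from $B$ its eigenvalues below $1/m$. The corresponding part of the second vector has norm at most $2a/m$. Add it to $av_\lambda/m$, and let $h_\lambda$ be the positive part of the sum. Since $e\ge0$, the inequality is preserved. Also $\|h_\lambda\|_\infty\le\|h_\lambda\|_2\le3a/m\le3Km$. Applying the inequality to $e_W$, which lies in $\mathcal E_\lambda$ by solidity, gives (4.1).

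Finally, suppose that $m\ge a$. Then (H1) holds throughout $\mathcal P(d,K)$. Under (H2), the nonnegative matrix $Eee^\top$ has row sums at most $a/b$, so (H3) holds too. Every distribution on $\mathcal P(d,K)$ therefore violates (H2), and (C.1) can be obtained with $B=0$. No profile $e'$ as above can then exist. This gives (4.1) with $g_\lambda=h_\lambda=0$. ∎

The last lemma is due to Jayram (2009). Braverman et al. (2016) used it to reduce distributed testing to information measured under one hypothesis, and Step 1 of Section B.2 follows their strategy. We include the short proof.

**Lemma C.2.** *Fix the shared randomness. Let $P_A$ be the law of the transcript when the machines in $A$ have signal $x$ and the others have signal zero. Then*
$$d_H^2(P_{\{1,\dots,m\}},P_\emptyset)\le4\sum_kd_H^2(P_{\{k\}},P_\emptyset).$$

*Proof.* The probability of a transcript is a product with one factor per machine. For disjoint $A$ and $A'$, this gives $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise. Hence $d_H(P_A,P_{A'})=d_H(P_{A\cup A'},P_\emptyset)$.

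Let $A_1,\dots,A_N$ be disjoint, with $N$ even. Since $d_H$ is a Hilbert space distance,
$$\sum_{i<j}d_H^2(P_{A_i},P_{A_j})\le N\sum_id_H^2(P_{A_i},P_\emptyset).$$
A uniformly random perfect matching contains each pair with probability $1/(N-1)$. So the sets can be merged in pairs while multiplying $\sum_id_H^2(P_{A_i},P_\emptyset)$ by at most $N/(N-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎
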